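\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Aut}{{\rm Aut}}
\newcommand{\rk}{{\rm rk}\,}
\newcommand{\tr}{{\rm tr}}
\newcommand{\ot}{\otimes}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mC}{{\mathbb C}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cZ}{{\mathcal Z}}

\begin{document}

\begin{center} \large On automorphisms of short algorithms for multiplying \\
$3\times3$ matrices: a simple proof of Burichenko's theorem
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
Burichenko proved that if a bilinear algorithm multiplies complex $3\times3$ matrices with
$l\leq22$ multiplications, then its automorphism group embeds in $S_l\times S_3$. We give a
short self-contained proof. One dimension count replaces the diagonalization, the theorem
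on additivity of rank and the case analysis used in the original argument.
\end{abstract}

\paragraph{1. Introduction. Definitions and the result.}
The least number of multiplications in a bilinear algorithm for the product of two complex
$3\times3$ matrices is not known. This note concerns the symmetries that an algorithm with
at most $22$ multiplications could have. We begin with the notation.

Write $M_{mn}$ for the space of complex $m\times n$ matrices, $M$ for $M_{33}$, and $E$ for
an identity matrix. We identify each matrix unit $e_{ij}$ with the corresponding coordinate
function. Tensors then become trilinear forms, and the matrix multiplication tensor
$\la m,n,p\ra=\sum e_{ij}\ot e_{jk}\ot e_{ki}$ becomes
$$ \tr(XYZ)=\sum_{i,j,k}x_{ij}y_{jk}z_{ki}\,,\qquad X\in M_{mn},\ Y\in M_{np},\ Z\in M_{pm}\,.$$
A {\em decomposition of length} $l$ of a trilinear form $F$ is a multiset of $l$ products
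$\xi_s(X)\eta_s(Y)\zeta_s(Z)$ of linear forms whose sum is $F$. The smallest such $l$ is the
{\em rank} $\rk F$. Bilinear algorithms for $3\times3$ matrices correspond to decompositions
of $\cT=\la3,3,3\ra$.

By \cite{Blaser2} and \cite{Laderman}, $19\leq\rk\cT\leq23$. Recent computer-assisted work
\cite{Tomar}, \cite{TRR} shows that the rank is $23$ over ${\mathbb F}_2$ and over
${\mathbb Z}$, but it does not settle the question over $\mC$. The use of symmetries in the
search for short decompositions goes back to \cite{Bur2014}, \cite{CILO} and \cite{BILR}.

An {\em automorphism} of a decomposition $\cP$ of $\cT$ is a linear transformation $g$ of
$M\ot M\ot M$ which maps $\cP$ onto itself and is induced by invertible linear changes of
$X$, $Y$, $Z$ followed by a permutation $\beta(g)\in S_3$ of these three arguments. The
automorphisms form a group $\Aut(\cP)$. Let $\alpha(g)$ be the permutation that $g$ induces
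on the distinct members of $\cP$. If $\cP$ has length $l$, there are at most $l$ of them, so
we may regard $\alpha(g)$ as an element of $S_l$. Our subject is the following result of
Burichenko \cite[Theorem 2]{Bur}.
\smallskip

\noindent{\bf Theorem 1.} {\em If $\cP$ is a decomposition of $\la3,3,3\ra$ over $\mC$ of
length $l\leq22$, then the homomorphism
$$ \Aut(\cP)\longrightarrow S_l\times S_3\,,\qquad g\mapsto(\alpha(g),\beta(g))\,,$$
is injective.}
\smallskip

The only earlier proof known to us is the one in \cite{Bur}. It diagonalizes an element of
the kernel, splits $\cT$ along the eigenspaces, and identifies the pieces as direct sums of
smaller matrix multiplication tensors. Their ranks are found from the additivity theorem of
Ja'Ja' and Takche \cite{JaJa}. The resulting cases are settled by Alekseyev's equality
$\rk\la2,2,3\ra=11$ \cite{Alekseyev} and Bl\"aser's bound $\rk\la2,3,3\ra\geq14$
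\cite{Blaser1}.

We also start from an element of the kernel, and we end with the count $9+14=23$, which is
one of the cases in \cite{Bur}. The new part is the step between them, Proposition 5. The
symmetry forces the multiplications that compute $ZX$ to compute $ZeX$ as well, for some
matrix $e$ of rank one. This accounts for nine dimensions that are not needed for
$\la2,3,3\ra$.

Of the tools in \cite{Bur}, only Bl\"aser's bound and the description of the isotropy group
of $\cT$ remain. Both have short proofs, given in Sections 2 and 3, so Theorem 1 rests on
textbook linear algebra alone. A reader who knows these two facts needs only Section 4. In
Section 5 we note that Bl\"aser's bound cannot be avoided, because Theorem 1 implies it.

\paragraph{2. The substitution method.}
The next lemma is the standard substitution method, which originates in \cite{Pan}. It
applies equally to each of the three arguments of a form.
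\smallskip

\noindent{\bf Lemma 2.} {\em Let $F$ be a trilinear form on a product $U\times V\times W$ of
finite-dimensional spaces. Let $U_0\subseteq U$ be a subspace of dimension $d$ such that
$F(u,\cdot,\cdot)\ne0$ for all nonzero $u\in U_0$. Then $U_0$ has a complement $U_1$ in $U$
such that the restriction of $F$ to $U_1\times V\times W$ has rank at most $\rk F-d$.}
\smallskip

{\em Proof.} Take a shortest decomposition $F=\sum\xi_s\eta_s\zeta_s$. No nonzero vector of
$U_0$ is annihilated by all the $\xi_s$, so some $d$ of them restrict to a basis of
$U_0^\ast$. Their common kernel $U_1$ is a complement to $U_0$, and the $d$ corresponding
products vanish on it.
\hfill $\square$ \smallskip

The following bound is contained in \cite{Blaser1}. The proof is a specialization of the
substitution arguments of Alder and Strassen \cite{AS} and Bl\"aser \cite{Blaser1},
\cite{Blaser2}, and we claim no novelty for it.
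\smallskip

\noindent{\bf Proposition 3.} {\em $\rk\la2,3,3\ra\geq14$.}
\smallskip

{\em Proof.} Let $x,x'$ be the rows of $X\in M_{23}$, and let $z,z'$ be the columns of
$Z\in M_{32}$. The form in question is
$$ F=xYz+x'Yz'\,.$$
We use Lemma 2 three times, keeping the earlier restrictions at each step.

1) Take the $2$-dimensional subspace $\{X\mid x_{11}=0,\ x'=0\}$. The lemma applies, since
$xYz$ is a nonzero form in $Y,z$ when $x\ne0$. On the resulting complement $\cX$ the pair
$(x_{11},x')$ takes all values. In particular, $\cX$ contains a matrix $X_0$ with first row
$v\ne0$ and second row $0$.

2) Take the $6$-dimensional subspace $\{Y\mid vY=0\}$. The lemma applies, since for $z=0$
we have $F=x'Yz'$, where $x'$ and $z'$ are arbitrary. On the resulting complement $\cY$ the
row $vY$ takes all values.

3) Take the $3$-dimensional subspace $\{Z\mid z=0\}$. The lemma applies, since for $z=0$
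and $X\in\cX$ with $x'=v$ we have $F=(vY)z'$, where $vY$ is arbitrary. On the resulting
complement $\cZ$ the column $z$ takes all values.

Now $F(X_0,Y,Z)=(vY)z$ is a bilinear form of rank $3$ on $\cY\times\cZ$. So the restriction
of $F$ to $\cX\times\cY\times\cZ$ has rank at least $3$, and $\rk F\geq2+6+3+3=14$.
\hfill $\square$

\paragraph{3. The isotropy group.}
The description below is known, see \cite{deGroote}, \cite{Br-Dob}, \cite{Bur2016}. For
square matrices it follows by a standard argument from the Skolem--Noether theorem, which
says that all automorphisms of the algebra $M$ are inner.
\smallskip

\noindent{\bf Lemma 4.} {\em Let $A,B,C$ be invertible linear maps of $M$ such that
$\tr(A(X)B(Y)C(Z))=\tr(XYZ)$ for all $X,Y,Z$. Then there are $a,b,c\in GL(3,\mC)$ with}
$$ A(X)=aXb^{-1}\,,\qquad B(Y)=bYc^{-1}\,,\qquad C(Z)=cZa^{-1}\,.$$

{\em Proof.} The trace pairing is nondegenerate, so the identity $\tr(D(W)C(Z))=\tr(WZ)$
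defines an invertible linear map $D$ of $M$, and the hypothesis becomes $A(X)B(Y)=D(XY)$.
With $u=A(E)$ and $v=B(E)$ this gives $A(X)v=D(X)=uB(X)$. As $D$ is onto, $u$ and $v$ are
invertible. Hence
$$ A(XY)v=A(X)B(Y)=A(X)u^{-1}A(Y)v\,.$$
Thus $X\mapsto A(X)u^{-1}$ is an algebra automorphism, and so has the form
$X\mapsto aXa^{-1}$. Put $b=u^{-1}a$ and $c=v^{-1}b$. Then $A(X)=aXb^{-1}$, $B(Y)=bYc^{-1}$
and $D(W)=aWc^{-1}$. The definition of $D$ now yields $C(Z)=cZa^{-1}$.
\hfill $\square$

\paragraph{4. Proof of the main theorem.}
Suppose that $g\ne1$ lies in the kernel of $(\alpha,\beta)$. Then $g$ does not permute the
arguments, and it fixes every member of $\cP$ and hence their sum $\cT$. By Lemma 4 it is a
substitution
$$ (X,Y,Z)\mapsto(aXb^{-1},\ bYc^{-1},\ cZa^{-1})\,.$$
If $a,b,c$ were all scalar, $g$ would be the identity. As $\tr(XYZ)$ is cyclically
symmetric, we may assume that $a$ is not scalar. Discard any zero members of $\cP$. Since
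$g$ fixes each remaining product $\xi_s\eta_s\zeta_s$, it multiplies each $\xi_s$ by a
constant. The next proposition, together with Proposition 3, then gives $l\geq9+14=23$, a
contradiction.
\smallskip

\noindent{\bf Proposition 5.} {\em Let $\cT=\sum_{s=1}^l\xi_s(X)\eta_s(Y)\zeta_s(Z)$ and
$a,b\in GL(3,\mC)$, where $a$ is not scalar. If $\xi_s(aXb^{-1})$ is a constant multiple of
$\xi_s(X)$ for every $s$, then $l\geq9+\rk\la2,3,3\ra$.}
\smallskip

{\em Proof.} The coefficient of $y_{jk}$ in $\tr(XYZ)$ is $(ZX)_{kj}$. Therefore, in any
format, $\tr(XYZ)$ has rank at most $r$ if and only if the entries of $ZX$ lie in the span
of $r$ products of the form $\xi(X)\zeta(Z)$. In particular, the entries of $ZX$ lie in
$$ L={\rm span}\{\xi_s(X)\zeta_s(Z)\mid s=1,\ldots,l\}\,.$$

By hypothesis, $L$ is stable under the substitution $X\mapsto aXb^{-1}$. So if $L$ contains
the entries of $Za^tX$, it contains those of $Za^{t+1}Xb^{-1}$, and hence their linear
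combinations, the entries of $Za^{t+1}X$. By induction and linearity, $L$ contains the
entries of $ZeX$ whenever $e$ is a polynomial in $a$.

We can choose such an $e$ of rank one. Indeed, if $\lambda$ is an eigenvalue of $a$, then
$a-\lambda E$ has rank $1$ or $2$. If the rank is $2$, its adjugate has rank $1$ and is a
polynomial in $a$ by Cayley--Hamilton. Write $e=uv$ with a nonzero column $u$ and a nonzero
row $v$. The nine entries $(Zu)_k(vX)_j$ of $ZeX$ are linearly independent, because the
three forms $(Zu)_k$ are independent and so are the three forms $(vX)_j$.

Choose $P\in M_{32}$ of rank $2$ with $vP=0$, and $Q\in M_{23}$ with $QP=E$. Substitute
$$ X=PX'\,,\qquad Z=Z'Q\,,\qquad\mbox{where } X'\in M_{23},\ Z'\in M_{32}\,.$$
This maps $L$ linearly onto a space $L'$ of bilinear forms in $X',Z'$. It annihilates the
nine entries of $ZeX$, so $\dim L'\leq l-9$. The space $L'$ is spanned by products, hence by
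at most $l-9$ of them, and it contains the entries of $Z'QPX'=Z'X'$. Thus
$\rk\la2,3,3\ra\leq l-9$.
\hfill $\square$ \smallskip

This proves Theorem 1.

\paragraph{5. Sharpness.}
The bound in Proposition 5 is attained.
\smallskip

\noindent{\bf Proposition 6.} {\em The least length of a decomposition of $\cT$ for which
$(\alpha,\beta)$ is not injective equals $9+\rk\la2,3,3\ra$.}
\smallskip

{\em Proof.} Section 4 gives the lower bound. For the upper bound, write
$$ \cT=\sum_{j,k}x_{1j}y_{jk}z_{k1}+\sum_{i=2}^3\sum_{j,k}x_{ij}y_{jk}z_{ki}\,.$$
Take the nine monomials of the first sum together with a shortest decomposition of the
second, which is a copy of $\la2,3,3\ra$. For $a={\rm diag}(2,1,1)$ the substitution
$(X,Y,Z)\mapsto(aX,Y,Za^{-1})$ fixes all these products. It is not the identity, since it
doubles $x_{11}y_{11}z_{12}$.
\hfill $\square$ \smallskip

Hence Theorem 1 implies Proposition 3. In the other direction, it is now known that
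$\rk\la2,3,3\ra=15$. The upper bound is in \cite{Hop-Kerr}. For the lower bound see the
preprints \cite{Yang} and \cite{TPSR}; the former credits an earlier proof to Burichenko.
Granting this equality, which we do not reprove, the conclusion of Theorem 1 holds for all
$l\leq23$ and fails for some decomposition of length $24$. The argument of \cite{Bur} also
reaches $l\leq23$ once $14$ is replaced by $15$.

\end{document}
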